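# CONVERGENCE OF THE METHOD OF MULTIPLIERS ON CONVEX PROGRAMS UNDER ARBITRARY BOUNDED RESCALING OF THE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An augmented Lagrangian method is considered in which the $m$ constraints are rescaled at every iteration by an arbitrary symmetric matrix with eigenvalues in $[1,\kappa]$, while the penalty parameter does not increase. For convex programs whose dual has a solution, the multiplier estimates are shown to converge to a dual solution, provided that the inner minimizations are sufficiently accurate. With exact minimization, the length of their path is at most $C(m,\kappa)$ times the initial distance to the dual solution set. The constant does not otherwise depend on the problem. It cannot be smaller than $\kappa^{(m-1)/2}$, and convergence can fail if $\kappa$ grows without bound, however slowly. The result extends to nonconvex problems that a fixed quadratic penalty convexifies, if the penalty parameter is small enough. The proof rests on a length bound for approximate projections onto nested convex sets.

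**Key words.** augmented Lagrangian, constraint scaling, variable metric, proximal point method, nested convex sets

**AMS(MOS) subject classifications.** 65K05, 90C25, 52A20

## 1. Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in B. \tag{1.1}$$

Here $c$ has $m$ components and $B\subseteq\mathbb R^n$ is a nonempty set, typically a box. Inequalities enter through slack variables. Conn, Gould, and Toint (1991) solve (1.1) by approximately minimizing over $B$ the augmented Lagrangian

$$\Phi(x,\lambda,S,\mu)=f(x)+\lambda^Tc(x)+\frac1{2\mu}c(x)^TSc(x), \tag{1.2}$$

and then replacing $\lambda$ by $\lambda+Sc(x)/\mu$ or reducing $\mu$.

A distinctive feature of their method is that the diagonal scaling $S$ may be chosen afresh at each iteration, anywhere between two fixed bounds. They attach importance to this freedom but caution against drastic changes. Their analysis assumes linearly independent active gradients, so that each limit point determines its multipliers. We ask what rescaling can do when nothing of this kind is assumed. Can a sequence of admissible scalings prevent the multiplier estimates from converging, and how far can it carry them?

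For a convex program and fixed $S$, the multiplier iteration is the proximal point method on the dual (Rockafellar (1976)). Its convergence comes from the fact that an exact step does not increase the distance to any dual solution, in the norm defined by $S^{-1}$. When $S$ changes, so does the norm, and the argument may lose a constant factor at every iteration.

We know of three ways in which this difficulty has been met. One may show only that limit points of bounded sequences are optimal (Bonnans et al. (1995)). One may require the losses to have a finite product, which forces the scalings to settle down (Parente, Lotito, and Solodov (2008), Combettes and Vũ (2013), Rockafellar (2023)). Or one may assume a Kurdyka–Łojasiewicz inequality (Frankel, Garrigos, and Peypouquet (2015)). Such an inequality gives constants that depend on the problem, and convex functions need not satisfy one (Bolte et al. (2010)).

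We show that bounds on the scalings suffice. If the program is convex, the set $\Lambda^*$ of dual solutions is nonempty, the scalings have eigenvalues in $[1,\kappa]$, the penalty parameter does not increase, and the inner problems are solved exactly, then

$$\sum_{k=0}^\infty\|\lambda^{(k+1)}-\lambda^{(k)}\|\le C(m,\kappa)\operatorname{dist}(\lambda^{(0)},\Lambda^*) \tag{1.3}$$

and the estimates converge to a point of $\Lambda^*$. No smoothness, error bound, or boundedness of $\Lambda^*$ is needed. The uniform bound (1.3) appears to be new even for linear programs. Our theorem also allows inexact minimization and some nonconvex problems.

The closest antecedents of the proof are geometric. Manselli and Pucci (1991) bounded the length of steepest descent curves of quasi-convex functions by using the mean width as a potential. Daniilidis et al. (2015) extended this to self-contracted curves, which include proximal sequences in a fixed Euclidean metric. Stepanov and Teplitskaya (2017) treated self-contracted curves in any fixed norm. Daniilidis, Deville, and Durand-Cartagena (2019) allowed a relative defect in self-contractedness. Outside the plane, their length bound requires the defect to be smaller than $1/m$, and they showed that a weaker cone condition admits bounded curves of infinite length.

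We need steps whose obliqueness is limited only by $\kappa$. To handle them, we combine a potential of the Manselli–Pucci type with a recursion on the dimension, a device also used by Stepanov and Teplitskaya and by Argue et al. (2019).

Notation is fixed in § 2 and the algorithm is stated in § 3. The length bound and the convergence theorem are proved in § 4, and rates follow in § 5. The examples in § 6 mark the limits of the results. In § 7 we note a consequence for descent methods and some open points.

## 2. Notation

Norms and distances are Euclidean, and $\preceq$ is the semidefinite order. Given a symmetric $m$-by-$m$ matrix $R\succeq0$, define

$$\mathcal C=\operatorname{cl}\{(c(x),t)\mid x\in B,\ t\ge f(x)+\tfrac12c(x)^TRc(x)\} \tag{2.1}$$

and

$$d(\lambda)=\inf_{x\in B}\{f(x)+\lambda^Tc(x)+c(x)^TRc(x)\}=\inf_{(w,t)\in\mathcal C}\{t+\lambda^Tw+\tfrac12w^TRw\}. \tag{2.2}$$

The function $d$ is concave and upper semicontinuous. Let $\Lambda^*$ be its set of maximizers. Our assumption on the problem is the following.

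(AS1) The set $\mathcal C$ is convex, and $d$ is finite at some point.

For a convex program, with affine equations and with convex inequalities converted by slacks, $\mathcal C$ is convex for $R=0$, and $d$ is the usual dual function. The set $\mathcal C$ is also convex whenever $B$ is convex, $c$ is affine, and $f+\frac12c^TRc$ is convex. For a suitable $R$, this includes quadratic programs whose Hessian is positive definite on the null space of the equality constraints.

## 3. Statement of the algorithm

We study the following iteration.

ALGORITHM M.

**Step 0 [Initialization].** Choose $\lambda^{(0)}$ and set $k=0$.

**Step 1 [Inner iteration].** Choose a symmetric matrix $S^{(k)}$, a parameter $\mu^{(k)}>0$, and a tolerance $\epsilon^{(k)}\ge0$. Writing $\Phi^{(k)}=\Phi(\cdot,\lambda^{(k)},S^{(k)},\mu^{(k)})$, find $x^{(k)}\in B$ with

$$\Phi^{(k)}(x^{(k)})\le\inf_B\Phi^{(k)}+\epsilon^{(k)}. \tag{3.1}$$

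**Step 2 [Multiplier update].** Set $\lambda^{(k+1)}=\lambda^{(k)}+S^{(k)}c(x^{(k)})/\mu^{(k)}$, increase $k$ by one, and return to Step 1.

The choices in Step 1 are subject to two conditions.

(AS2) The sequence $\mu^{(k)}$ is nonincreasing, and $I+2\mu^{(k)}R\preceq S^{(k)}\preceq\kappa I$ for all $k$.

(AS3) With $E^{(k)}=\sum_{i\ge k}\epsilon^{(i)}$ and $\theta^{(k)}=(E^{(k)}/\mu^{(k)})^{1/2}$, the sum $\Theta=\sum_k\theta^{(k)}$ is finite.

Nothing links one scaling to the next. Condition (AS3) holds if, for instance, $\epsilon^{(k)}\le\mu^{(k)}(k+1)^{-4}$.

Only the quotient $S^{(k)}/\mu^{(k)}$ affects the iteration, so the term $I$ in (AS2) is a normalization. Suppose that $S_1^{-1}\preceq S^{(k)}\preceq S_2$, as in Conn, Gould, and Toint (1991), that $\mu^{(k)}$ is nonincreasing, and that

$$S_1^{-1}\succ2\mu^{(0)}R. \tag{3.2}$$

Then (AS2) holds after all $S^{(k)}$ and $\mu^{(k)}$ are multiplied by a common constant. For convex programs, (3.2) is automatic.

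## 4. Global convergence analysis

We begin with the geometry. It is convenient to work with maxima of affine functions, because their constant terms can absorb the errors made when a dimension is removed.

Let $U$ be the closed unit ball of $\mathbb R^m$. For an affine function $a(u)=y^Tu+b$, put $\|a\|_U=\max_U|a|=\|y\|+|b|$. Let $0<\sigma\le1$. A *$\sigma$-chain* consists of a continuous convex function $h_0$ on $U$, affine functions $a_0,\dots,a_N$ with $a_0\le h_0$ on $U$, numbers $\ell_j\ge0$, and points $u_j\in U$, such that

$$\|a_j-a_{j-1}\|_U\le\ell_j\quad\text{and}\quad a_j(u_j)\ge h_{j-1}(u_j)+\sigma\ell_j\qquad(1\le j\le N), \tag{4.1}$$

where $h_j=\max(h_0,a_1,\dots,a_j)$. Its *length* is $\ell=\sum_j\ell_j$ and its *gain* is $G=\max_U(h_N-h_0)$.

Clearly $G\ge\sigma\ell_j$ for every $j$. A block of consecutive steps $i+1,\dots,j$ is itself a $\sigma$-chain, with initial data $h_i,a_i$, and its gain is at most $G$.

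LEMMA 4.1. *For every $m\ge0$ and $0<\sigma\le1$ there is a constant $\gamma(m,\sigma)\in(0,\sigma]$ such that every $\sigma$-chain in $\mathbb R^m$ satisfies $G\ge\gamma(m,\sigma)\ell$.*

*Proof.* If $m=0$, then $U$ is a point and summing (4.1) gives $G\ge\sigma\ell$. Let $m\ge1$, assume the result in dimension $m-1$, and put

$$\delta=\tfrac12\gamma(m-1,\sigma/2)\le\frac\sigma4,\qquad\beta=\frac{\delta^{2m+1}}{2\cdot8^m\,m!}. \tag{4.2}$$

Call a chain *flat* if there are a unit vector $\nu$ and a number $\zeta\in[-1,1]$ such that $|\nu^Tu_j-\zeta|\le\delta$ for all $j$.

(i) *A flat chain satisfies $G\ge2\delta\ell$.*

Subtracting $a_0$ from all the functions, we may assume that $a_0=0$ and $h_0\ge0$. Put $t_j=\ell_1+\dots+\ell_j$. For $i<j$, the function $a_j-a_i$ has Lipschitz constant at most $t_j-t_i$. Define

$$\tilde h(u)=\min_{w\in U}\{h_0(w)+\ell\|u-w\|\}\qquad(u\in\mathbb R^m).$$

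This function is convex and $\ell$-Lipschitz, and $\tilde h\le h_0$ on $U$. Each $a_j$ is $\ell$-Lipschitz and at most $h_0+G$ on $U$, so

$$a_j\le\tilde h+G\quad\text{on }\mathbb R^m. \tag{4.3}$$

On the unit ball of $\nu^\perp$, define

$$a_j'(v)=a_j(\zeta\nu+v)+\delta t_j,\qquad h_0'(v)=\max\{0,\ \tilde h(\zeta\nu+v)-\delta\ell\}.$$

On that ball, $a_0'=0\le h_0'$ and $|a_j'-a_{j-1}'|\le(\sqrt2+\delta)\ell_j\le2\ell_j$.

Let $u_j'$ be the orthogonal projection of $u_j$ onto $\nu^\perp$. Flatness gives $\|\zeta\nu+u_j'-u_j\|\le\delta$, and hence

$$(a_j'-a_i')(u_j')\ge(a_j-a_i)(u_j)\ge\sigma\ell_j\qquad(0\le i<j). \tag{4.4}$$

The same distance bound gives $h_0'(u_j')\le h_0(u_j)$. By the first inequality of (4.4) with $i=0$,

$$a_j'(u_j')\ge a_j(u_j)\ge h_0'(u_j')+\sigma\ell_j.$$

The primed objects therefore form a $(\sigma/2)$-chain of length $2\ell$ in dimension $m-1$. By (4.3), its gain is at most $G+2\delta\ell$. The induction hypothesis gives $G+2\delta\ell\ge4\delta\ell$, which proves (i).

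(ii) *If a chain is not flat and $G\ge\delta\ell$, then the mean of $h_N-h_0$ over $U$ is at least $\beta\ell$.*

We may assume that $\ell>0$. Any $m$ or fewer of the $u_j$ lie in a hyperplane meeting $U$, and some other $u_j$ is farther than $\delta$ from that hyperplane. We can thus choose $m+1$ of the points in succession so that they span a simplex $Z$ of volume at least $\delta^m/m!$.

Choose $i$ and $u^*\in U$ so that the concave function $\chi=a_i-h_0$ satisfies $\chi(u^*)=G$. For every $j$,

$$\chi(u_j)\ge a_j(u_j)-\ell-h_0(u_j)\ge-\ell,$$

and so $\chi\ge-\ell$ on $Z$. On the simplex $(1-\delta/4)u^*+(\delta/4)Z\subseteq U$, concavity gives

$$\chi\ge(1-\delta/4)\delta\ell-\delta\ell/4\ge\delta\ell/2.$$

This simplex has volume at least $(\delta/4)^m\delta^m/m!$. Since $h_N-h_0\ge\max(0,\chi)$ and $U$ has volume at most $2^m$, (ii) follows.

(iii) *The general case.*

Starting from the first step, repeatedly cut off the shortest block that is not flat, until what remains is flat or empty. A single step is flat, so each block has at least two steps.

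Consider a block of length $\ell'$ whose last step is $q$. Without that step the block is flat. By (i), its gain is at least

$$\max\{2\delta(\ell'-\ell_q),\ \sigma\ell_q\}\ge\delta\ell'.$$

By (ii), the mean of $h_j$ over $U$ increases by at least $\beta\ell'$ across the block. These increases add up to at most $G$, so the blocks have total length at most $G/\beta$. By (i), the remainder has length at most $G/(2\delta)\le G/\beta$. We may therefore take $\gamma(m,\sigma)=\beta/2$. □

Now let $K_0\supseteq K_1\supseteq\dots\supseteq K_N$ be closed convex subsets of $\mathbb R^m$. We consider points $z_k\in K_k$ and numbers $e_k\ge0$ satisfying

$$\sigma\|z_{k+1}-z_k\|\le\operatorname{dist}(z_k,K_{k+1})+e_k\qquad(0\le k<N). \tag{4.5}$$

Apart from the error $e_k$, each move is at most $1/\sigma$ times as long as it has to be. Write $T_q=\sum_{k<q}\|z_{k+1}-z_k\|$ and $\gamma=\gamma(m,\sigma/2)$.

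LEMMA 4.2. *Under these conditions,*

$$2\gamma T_N\le\max_{0\le k\le N}\operatorname{dist}(z_k,K_N)+\sum_{k<N}e_k. \tag{4.6}$$

*Proof.* Replacing $e_k$ by $\min(e_k,\|z_{k+1}-z_k\|)$ preserves (4.5), so assume that $e_k\le\|z_{k+1}-z_k\|$. Let $\hat z_k$ be the projection of $z_k$ onto $K_N$. Reversing the order of the points, put

$$h_0(u)=\max_k\hat z_k^Tu,\qquad a_j(u)=z_{N-j}^Tu+\sum_{i=N-j}^{N-1}e_i.$$

Then $a_0\le h_0$, because $\hat z_N=z_N$.

For $j\ge1$, let $k=N-j$ and $\ell_j=2\|z_{k+1}-z_k\|$, so that $\|a_j-a_{j-1}\|_U\le\ell_j$. Let $u_j$ be the unit vector pointing to $z_k$ from its projection onto $K_{k+1}$, or zero if $z_k\in K_{k+1}$. Then

$$u_j^T(z_k-z)\ge\operatorname{dist}(z_k,K_{k+1})\quad\text{for all }z\in K_{k+1}.$$

The set $K_{k+1}$ contains $z_{k+1},\dots,z_N$ and every $\hat z_i$. Hence

$$a_j(u_j)-h_{j-1}(u_j)\ge\operatorname{dist}(z_k,K_{k+1})+e_k\ge\tfrac12\sigma\ell_j.$$

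We have a $(\sigma/2)$-chain of length $2T_N$ whose gain is at most the right-hand side of (4.6). Lemma 4.1 completes the proof. □

The bound (4.6) does not yet exclude a sequence that runs off to infinity. The next result replaces the largest distance by the initial one.

THEOREM 4.3. *Let $K_0\supseteq\dots\supseteq K_N$ be closed convex subsets of $\mathbb R^m$, and let $z_k\in K_k$ satisfy* (4.5) *with $0<\sigma\le1$ and $e_k\ge0$. There is a constant $C_0(m,\sigma)$, depending only on $m$ and $\sigma$, such that*

$$\sum_{k<N}\|z_{k+1}-z_k\|\le C_0(m,\sigma)\Big(\operatorname{dist}(z_0,K_N)+\sum_{k<N}e_k\Big). \tag{4.7}$$

*Proof.* Let $D$ denote the quantity in parentheses. Place the origin at the projection of $z_0$ onto $K_N$. Then $0\in K_k$ for all $k$, and $\|z_0\|\le D$.

Suppose that $\gamma T_q>2D$. Lemma 4.2, applied to $z_0,\dots,z_q$, gives an index $q'\le q$ with

$$\operatorname{dist}(z_{q'},K_q)\ge2\gamma T_q-D\ge\gamma T_q+D. \tag{4.8}$$

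This distance is positive, so $q'<q$. Since $0\in K_q$, we also have

$$T_{q'}\ge\|z_{q'}\|-\|z_0\|\ge\gamma T_q,\qquad\|z_{q'}\|\le T_q+D\le2T_q. \tag{4.9}$$

Start with $q_0=N$, and set $q_{i+1}=q_i'$ as long as $\gamma T_{q_i}>2D$. The process stops at an index $q_J$ with $\gamma T_{q_J}\le2D$. By (4.9), the points

$$w_i=z_{q_{i+1}}/T_{q_i}\qquad(0\le i<J)$$

lie in the ball of radius 2.

Let $i<j<J$. The convex set $K_{q_j}$ contains both $0$ and $z_{q_{i+1}}$, and $T_{q_j}\le T_{q_i}$. It therefore contains $T_{q_j}w_i$. By (4.8), the point $T_{q_j}w_j$ is at distance at least $\gamma T_{q_j}$ from this set. Thus $\|w_i-w_j\|\ge\gamma$.

Comparing volumes gives $J\le(1+4/\gamma)^m$. Finally, (4.9) yields

$$T_N\le\gamma^{-J}T_{q_J}\le2\gamma^{-J-1}D.\qquad\square$$

We now return to the algorithm. For $R=0$, the next lemma is a form of the proximal interpretation in Rockafellar (1976). The factor 2 in (AS2) is the classical threshold for nonconvex multiplier iterations (Bertsekas (1982, Chap. 2)).

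LEMMA 4.4. *Suppose that* (AS1) *and* (AS2) *hold. For each $k$ there is a vector $v^{(k)}$ such that, with $p^{(k)}=\lambda^{(k)}+S^{(k)}v^{(k)}/\mu^{(k)}$, the value $d(p^{(k)})$ is finite and*

$$\|c(x^{(k)})-v^{(k)}\|^2\le2\mu^{(k)}\epsilon^{(k)}, \tag{4.10}$$

$$d(z)-d(p^{(k)})\le(z-\lambda^{(k)})^Tv^{(k)}-\|v^{(k)}\|^2/\mu^{(k)}\quad\text{for all }z, \tag{4.11}$$

$$0\le d(p^{(k)})-\inf_B\Phi^{(k)}\le\kappa\|v^{(k)}\|^2/\mu^{(k)}. \tag{4.12}$$

*Proof.* Drop the index $k$ and put $W=S/\mu$, so that $W-2R\succeq I/\mu$. The infimum of $\Phi$ over $B$ equals the infimum over $\mathcal C$ of

$$\varphi(w,t)=t+\lambda^Tw+\tfrac12w^T(W-R)w.$$

If $d(y)$ is finite, then $t\ge d(y)-y^Tw-\frac12w^TRw$ on $\mathcal C$. Since $W\succ2R$, the level sets of $\varphi$ in $\mathcal C$ are compact. Let $(v,\bar t)$ be a minimizer and put $p=\lambda+Wv$. Convexity of $\mathcal C$ gives

$$t-\bar t+(p-Rv)^T(w-v)\ge0\quad\text{for all }(w,t)\in\mathcal C. \tag{4.13}$$

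Hence $\varphi(w,t)-\varphi(v,\bar t)\ge\frac12(w-v)^T(W-R)(w-v)$ on $\mathcal C$. Together with (3.1), this gives (4.10).

Inequality (4.13) can be rewritten as

$$t+p^Tw+\tfrac12w^TRw\ge\bar t+p^Tv-\tfrac32v^TRv+\tfrac12(w+v)^TR(w+v).$$

From this and (2.2),

$$d(p)\ge\bar t+p^Tv-\tfrac32v^TRv,\qquad d(z)\le\bar t+z^Tv+\tfrac12v^TRv. \tag{4.14}$$

Subtraction gives $d(z)-d(p)\le(z-\lambda)^Tv-v^T(W-2R)v$, and (4.11) follows.

Finally, $\inf_B\Phi=\bar t+p^Tv-\frac12v^T(W+R)v$. By (4.14) with $z=p$, the difference $d(p)-\inf_B\Phi$ lies between $\frac12v^T(W-2R)v$ and $\frac12v^T(W+2R)v$. This proves (4.12). □

Our main result follows.

THEOREM 4.5. *Let Algorithm* M *be run under* (AS1)–(AS3).

(i) *If $\Lambda^*$ is nonempty, then*

$$\sum_{k=0}^\infty\frac{\|c(x^{(k)})\|}{\mu^{(k)}}\le\sum_{k=0}^\infty\|\lambda^{(k+1)}-\lambda^{(k)}\|\le C(m,\kappa)\big(\operatorname{dist}(\lambda^{(0)},\Lambda^*)+\Theta\big), \tag{4.15}$$

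*where $C(m,\kappa)$ depends only on $m$ and $\kappa$. Moreover, $\lambda^{(k)}$ converges to a point of $\Lambda^*$, $c(x^{(k)})\to0$, and $f(x^{(k)})\to\max d$.*

(ii) *If $\Lambda^*$ is empty, then $\|\lambda^{(k)}\|\to\infty$.*

*Proof.* Put $z_0=\lambda^{(0)}$, $K_0=\mathbb R^m$, and

$$z_{k+1}=p^{(k)},\qquad K_{k+1}=\{z\mid d(z)\ge d(p^{(k)})-\kappa^2E^{(k)}\}.$$

Each $K_k$ is closed and convex, and contains $z_k$ and $\Lambda^*$. Let $r_k=\|z_k-\lambda^{(k)}\|$. By (4.10),

$$r_0=0,\qquad r_{k+1}\le\kappa(2\epsilon^{(k)}/\mu^{(k)})^{1/2}\le2\kappa\theta^{(k)}. \tag{4.16}$$

Apply (4.11) at iteration $k+1$ with $z=p^{(k)}$, and maximize the right-hand side over $v^{(k+1)}$. Since $\mu^{(k+1)}\le\mu^{(k)}$, we obtain

$$d(p^{(k)})-d(p^{(k+1)})\le\tfrac14\mu^{(k+1)}r_{k+1}^2\le\kappa^2\epsilon^{(k)}.$$

The sets $K_k$ are therefore nested.

Next let $s=\|v^{(k)}\|/\mu^{(k)}$. For $z\in K_{k+1}$, inequality (4.11) gives

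$$s^2\le s\|z-\lambda^{(k)}\|+(\kappa\theta^{(k)})^2,$$

and so $s\le\|z-\lambda^{(k)}\|+\kappa\theta^{(k)}$. As $\|z_{k+1}-z_k\|\le\kappa s+r_k$ and $\kappa\ge1$, it follows that

$$\kappa^{-1}\|z_{k+1}-z_k\|\le\operatorname{dist}(z_k,K_{k+1})+2r_k+\kappa\theta^{(k)}.$$

This is (4.5) with $\sigma=1/\kappa$ and $\sum e_k\le5\kappa\Theta$.

Suppose that some point $z^*$ belongs to every $K_k$. Theorem 4.3 and (4.16) give

$$\sum_k\|\lambda^{(k+1)}-\lambda^{(k)}\|\le C_0(m,1/\kappa)\big(\|\lambda^{(0)}-z^*\|+5\kappa\Theta\big)+4\kappa\Theta. \tag{4.17}$$

Thus $\lambda^{(k)}$ and $p^{(k)}$ converge to a common limit $\lambda^*$. Since $S^{(k)}\succeq I$, we have $\|v^{(k)}\|/\mu^{(k)}\le\|p^{(k)}-\lambda^{(k)}\|\to0$, and in particular $v^{(k)}\to0$. By (4.11) and upper semicontinuity,

$$d(z)\le\liminf d(p^{(k)})\le\limsup d(p^{(k)})\le d(\lambda^*)\quad\text{for all }z.$$

Hence $\lambda^*\in\Lambda^*$ and $d(p^{(k)})\to\max d$.

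In case (i), take for $z^*$ the point of $\Lambda^*$ nearest to $\lambda^{(0)}$. Then (4.17) gives the second inequality of (4.15). The first holds because $S^{(k)}\succeq I$, and it implies that $c(x^{(k)})\to0$. By (3.1) and (4.12), $\Phi^{(k)}(x^{(k)})\to\max d$. The same is true of $f(x^{(k)})$, because

$$\Phi^{(k)}(x^{(k)})-f(x^{(k)})=\tfrac12(\lambda^{(k)}+\lambda^{(k+1)})^Tc(x^{(k)})\to0.$$

In case (ii), a limit point of $\{\lambda^{(k)}\}$ would be a limit point of $\{z_k\}$ and so would belong to every $K_k$. The preceding argument would then produce a point of $\Lambda^*$. Hence there is no limit point. □

Since $\max d\le f(x)$ for every feasible $x$, in case (i) all limit points of $\{x^{(k)}\}$ solve (1.1), provided that $B$ is closed and $f$ and $c$ are continuous.

Algorithm 1 of Conn, Gould, and Toint (1991) updates the multipliers only when $\|c(x^{(k)})\|\le\eta^{(k)}$. Otherwise it keeps them, multiplies $\mu$ by a constant $\tau<1$, and resets $\eta$ to $\eta_0\min(\mu,\gamma_1)^{\alpha_\eta}$, where $\eta_0,\gamma_1,\alpha_\eta$ are positive constants. We consider it with its termination test removed.

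COROLLARY 4.6. *Suppose that* (AS1) *and* (3.2) *hold, that $\Lambda^*$ is nonempty, and that $\alpha_\eta<1$. If the inner iterates of that algorithm satisfy* (3.1) *and* (AS3), *then, for any scalings between $S_1^{-1}$ and $S_2$, its multiplier estimates follow a path of finite length and converge to a point of $\Lambda^*$.*

*Proof.* Normalize as in § 3. Suppose that only finitely many updates occur. Then $\lambda^{(k)}$ is eventually constant and $\mu^{(k)}\to0$. Taking $z\in\Lambda^*$ in (4.11) gives $\|v^{(k)}\|=O(\mu^{(k)})$. By (4.10) and (AS3), $\|c(x^{(k)})\|=O(\mu^{(k)})$. Since $\alpha_\eta<1$, the test is eventually passed, which is a contradiction.

The iterations with an update therefore form an infinite run of Algorithm M. Deleting the other iterations does not increase $\Theta$, and Theorem 4.5 applies. □

## 5. Asymptotic convergence analysis

The rate that Güler (1991) proved for a fixed metric survives rescaling, up to a factor depending only on $m$ and $\kappa$.

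THEOREM 5.1. *Suppose that* (AS1) *and* (AS2) *hold, that $\Lambda^*$ is nonempty, and that all $\epsilon^{(k)}=0$. Let $C=C(m,\kappa)$ and $D=\operatorname{dist}(\lambda^{(0)},\Lambda^*)$. Then, for $N\ge1$,*

$$\max d-d(\lambda^{(N)})\le\frac{C(1+C)D^2}{\sum_{k<N}1/\mu^{(k)}}. \tag{5.1}$$

*Proof.* Here $p^{(k)}=\lambda^{(k+1)}$, and (4.11) with $z=\lambda^{(k)}$ shows that $d(\lambda^{(k)})$ is nondecreasing. Now let $z$ be the point of $\Lambda^*$ nearest to $\lambda^{(0)}$. By (4.15), $\|z-\lambda^{(k)}\|\le(1+C)D$. Hence (4.11) gives

$$\big(\max d-d(\lambda^{(k+1)})\big)/\mu^{(k)}\le(1+C)D\,\|\lambda^{(k+1)}-\lambda^{(k)}\|.$$

Sum over $k<N$ and use (4.15) again. □

Near a regular solution, the worst-case factor can be identified exactly, without (AS1) or an upper bound on the scalings. We use the following assumption.

(AS4) The set $B$ is a box, $f$ and $c$ are twice continuously differentiable, and $(x^*,\lambda^*)$ is a Kuhn–Tucker pair at which linear independence of the active gradients, strict complementarity, and second-order sufficiency hold.

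By the sensitivity theorem (Fiacco (1976)), the problem with constraints $c(x)=v$ then has, for small $v$, a unique Kuhn–Tucker pair near $(x^*,\lambda^*)$. Its multiplier is $\lambda^*-Qv+o(\|v\|)$, where the symmetric matrix $Q$ is the Hessian of the local optimal value at $v=0$. With a constant weight $W=S/\mu$, the linearized iteration matrix is $Q(Q+W)^{-1}$ (see Bertsekas (1982, Chap. 2)).

THEOREM 5.2. *Suppose that* (AS4) *holds and that $S^{(k)}/\mu^{(k)}\succeq W_*$, where $Q+W_*\succ0$. Suppose that each $x^{(k)}$ is stationary for $\Phi^{(k)}$ on $B$, that the multipliers are updated as in Step 2, and that $(x^{(k)},\lambda^{(k)})\to(x^*,\lambda^*)$. Let $\rho$ be the spectral radius of $Q(Q+W_*)^{-1}$, and let $M=(Q+W_*)^{1/2}$. Then*

$$\|M^{-1}(\lambda^{(k+1)}-\lambda^*)\|\le(\rho+o(1))\,\|M^{-1}(\lambda^{(k)}-\lambda^*)\|. \tag{5.2}$$

*Proof.* Write $W=S^{(k)}/\mu^{(k)}$ and $v=c(x^{(k)})$. The pair $(x^{(k)},\lambda^{(k+1)})$ is a Kuhn–Tucker pair for the constraints $c(x)=v$. Therefore

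$$\lambda^{(k+1)}-\lambda^*=-Qv+o(\|v\|),\qquad\lambda^{(k)}-\lambda^*=-(Q+W)v+o(\|v\|).$$

Since $0\prec(Q+W)^{-1}\preceq M^{-2}$, it follows that

$$\lambda^{(k+1)}-\lambda^*=Q(Q+W)^{-1}(\lambda^{(k)}-\lambda^*)+o(\|\lambda^{(k)}-\lambda^*\|).$$

Now

$$M^{-1}Q(Q+W)^{-1}M=(M^{-1}QM^{-1})\,\big(M(Q+W)^{-1}M\big).$$

The first factor is symmetric and similar to $Q(Q+W_*)^{-1}$, so its norm is $\rho$. The second has norm at most one. □

The proof shows that the joint spectral radius of $\{Q(Q+W)^{-1}\mid W\succeq W_*\}$ equals $\rho$. The worst linearized behaviour is obtained by using the smallest scaling throughout.

## 6. Three examples

In all three examples the inner problems are solved exactly.

*Example 6.1: the bound $\kappa$ cannot be allowed to grow.* Let $1\le\kappa_0\le\kappa_1\le\cdots$ tend to infinity, however slowly. Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and

$$\psi'(\xi)=\xi+\sup_{j\ge0}\kappa_j^{-1/4}\min(1,2^j\xi).$$

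This derivative is continuous, increasing, and zero at the origin, so $\psi$ is convex and continuously differentiable. Since $\psi'(\xi)/\xi$ is nonincreasing, $\psi(\xi)\ge\xi\psi'(\xi)/2$. Consider

$$\text{minimize }0\quad\text{subject to}\quad x_1=0,\quad\psi(x_1)+x_2=0,\quad x\ge0. \tag{6.1}$$

This is a convex program with slack $x_2$, and $0\in\Lambda^*$.

Take $\mu^{(k)}=1$, $S^{(k)}=\operatorname{diag}(1,\kappa_k)$, and $\lambda^{(k)}=(-r_k,s_k)$ with $r_0=s_0=1$. By induction, $r_k>0$, $s_k\ge1$, and $x^{(k)}=(\xi_k,0)$ with $\xi_k>0$, where

$$r_{k+1}=r_k-\xi_k=s_{k+1}\psi'(\xi_k),\qquad s_{k+1}=s_k+\kappa_k\psi(\xi_k). \tag{6.2}$$

In particular $r_{k+1}\ge\xi_k$, so that $r_{k+1}\ge r_k/2$ and $r_k\ge2^{-k}$.

Suppose that $s_k\le A$ for all $k$. As $\sum\xi_k\le1$, (6.2) gives $r_k\to0$. It also gives

$$\psi(\xi_i)\ge\frac{\xi_ir_{i+1}}{2A}\ge\frac{r_i^2-r_{i+1}^2}{6A}.$$

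Multiplying by $\kappa_i$ and summing over $i\ge k$, we find that $\kappa_kr_k^2\le6A^2$.

On the other hand, $\sum_{i\ge k}\xi_i=r_k\ge2^{-k}$ for every $k$, so $\xi_i\ge2^{-i-1}$ for infinitely many $i$. For these $i$,

$$r_{i+1}\ge\psi'(2^{-i-1})\ge\kappa_{i+1}^{-1/4}.$$

Hence $\kappa_{i+1}^{1/2}\le6A^2$ infinitely often, which is impossible. Thus $\|\lambda^{(k)}\|\to\infty$.

*Example 6.2: the constant grows exponentially with $m$.* For a convex program and a fixed scaling, the distance to a dual solution never exceeds $\sqrt\kappa$ times its initial value. We show that, with two diagonal scalings and a linear program, this factor can approach $\kappa^{(m-1)/2}$.

Let $m\ge2$ and $J\ge2$, put $\alpha_l=\pi l/(2J)$, and let $\mathbf e_j$ be the coordinate vectors. List the vectors

$$-\sin\alpha_l\,\mathbf e_j+\kappa^{-1/2}\cos\alpha_l\,\mathbf e_{j+1}\qquad(1\le j<m,\ 1\le l\le J)$$

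in lexicographic order of $(j,l)$ as $g_0,\dots,g_{N-1}$. For $0<\omega<1$, consider

$$\text{minimize }0\quad\text{subject to}\quad\sum_ix_ig_i=0,\quad0\le x_i\le\omega^{2i}. \tag{6.3}$$

Here $d(z)=-\sum_i\omega^{2i}\max(0,-g_i^Tz)$ and $0\in\Lambda^*$.

Take $\lambda^{(0)}=\mathbf e_1$ and $\mu^{(k)}=\omega^{2k+1}$. When $k$ corresponds to $(j,l)$, let the diagonal entries of $S^{(k)}$ alternate between $1$ and $\kappa$, with $j$th entry 1. By the proximal interpretation, $\lambda^{(k+1)}$ minimizes

$$\tfrac12(z-\lambda^{(k)})^T(S^{(k)})^{-1}(z-\lambda^{(k)})+\sum_i\omega^{2(i-k)-1}\max(0,-g_i^Tz).$$

As $\omega\to0$, the weights with $i\le k$ tend to infinity and the others tend to zero. By induction, the first $N$ iterates tend to the successive projections onto the cones $\{z\mid g_i^Tz\ge0,\ i\le k\}$, in the norms defined by $(S^{(k)})^{-1}$.

During stage $j$, this norm is Euclidean in the coordinates $(z_j,z_{j+1}/\sqrt\kappa)$. Projection onto the newest half-space moves the point from polar angle $\alpha_{l-1}$ to $\alpha_l$ and multiplies its radius by $\cos(\pi/2J)$. The resulting point satisfies all the earlier inequalities, so it is also the projection onto the cone.

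Stage $j$ therefore maps $\mathbf e_j$ to $\sqrt\kappa\cos^J(\pi/2J)\,\mathbf e_{j+1}$. As $J\to\infty$, the final point tends to $\kappa^{(m-1)/2}\mathbf e_m$. Since $\operatorname{dist}(\lambda^{(0)},\Lambda^*)\le1$, any constant in (1.3) satisfies

$$C(m,\kappa)\ge\kappa^{(m-1)/2}. \tag{6.4}$$

*Example 6.3: the scalings must share one matrix $R$.* Let $f(x)=x_1x_2$, $c(x)=x$, and $B=\mathbb R^2$, so that $Q=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For $a>8$, consider two values of $S/\mu$,

$$W=\operatorname{diag}(a,\tfrac12),\qquad W'=\operatorname{diag}(\tfrac12,a)=QWQ.$$

Used alone, $W$ satisfies (AS1) and, after normalization, (AS2), with $R=W/\sqrt{a/2}$. Its iteration matrix $Q(Q+W)^{-1}$ has spectral radius $1/(\sqrt{a/2}-1)$, which is as small as we please for large $a$. The same statements hold for $W'$, with its own $R$.

If the two are alternated, however, a pair of steps multiplies $\lambda$ by

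$$Q(Q+W')^{-1}Q(Q+W)^{-1}=(Q+W)^{-2}.$$

The positive definite matrix $Q+W$ has an eigenvalue below $\frac12$, so this product has an eigenvalue above 4. The iteration diverges from almost every starting point.

## 7. Further comments

Theorem 4.3 also applies outside multiplier methods. Let $F$ be a differentiable convex function on $\mathbb R^m$ that has a minimizer. Suppose that $\nabla F(z_k)\ne0$ and that, for some $0<\sigma\le1$,

$$F(z_k)-F(z_{k+1})\ge\sigma\|\nabla F(z_k)\|\,\|z_{k+1}-z_k\| \tag{7.1}$$

for all $k$. This holds, for example, when an Armijo search is combined with a uniform angle condition. The gradient inequality then gives (4.5) with $e_k=0$ and $K_k=\{z\mid F(z)\le F(z_k)\}$. The sequence therefore has finite length and converges.

This is a convex counterpart of the theorem of Absil, Mahony, and Andrews (2005) for analytic functions. Some condition of this kind is needed, since Bolte and Pauwels (2022) showed that steepest descent with exact line searches can fail to converge on a smooth convex function.

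Three points remain open. First, the constant produced by our proof is far larger than the lower bound (6.4), and we do not know its true order. Second, (AS3) is stronger than the condition $\sum_k(\epsilon^{(k)}/\mu^{(k)})^{1/2}<\infty$, which suffices for a fixed scaling (Rockafellar (1976)). We do not know whether that weaker condition suffices under rescaling. Third, Corollary 4.6 assumes accuracy in function value. We have not shown that the projected gradient test of Conn, Gould, and Toint gives the same conclusion by itself.
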